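# WHEN DO GFLOWNETS GENERALIZE? A $d/K$ RATE FOR EVERY EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative Flow Networks (GFlowNets) are evaluated by the reverse KL divergence of their trajectory law from the target. A recent lower bound shows that learning from target trajectories requires a sample size of the order of the representation dimension $d$. We prove that dimension is also sufficient. For every $d$-dimensional exponential family, $K\ge Cd$ samples give expected reverse KL error at most $Cd/K$, where $C$ is universal. No condition is placed on the features, parameters, rewards, Fisher information or state space. Below this scale the problem changes abruptly: for $K\le d/2$, some log-linear GFlowNets force every learner of finite worst-case risk to replay its training set. The two results determine the minimax oracle regret for binary actions and horizon $H\ge 2\log_2 d$ as $\Theta(H\min\{K,d\}+d\log(1+K/d))$. Maximum likelihood does not attain the $d/K$ rate, and no estimator attains it in forward KL. The proof rests on a new local entropy bound for clipped linear functions, which also removes the logarithmic factor from the general Hellinger bound for exponential families.

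## 1 INTRODUCTION

GFlowNets build a combinatorial object one step at a time, aiming to produce each object with probability proportional to its reward (Bengio et al., 2021; 2023). Their state spaces are too large to enumerate, so a useful policy must generate trajectories that it has never seen. Its error is naturally measured by $D_{\mathrm{KL}}(P_\pi\|P^\star)$ (Malkin et al., 2023). This divergence makes generalization risky, because a small mass on trajectories that the target nearly excludes can cost an arbitrary amount. Recent theory treats the optimization of GFlowNet losses (Hu et al., 2026) and reverse KL in policy distillation (Liu et al., 2026). Our subject is the number of target trajectories that learning requires.

Anonymous (2026) introduced an oracle-sampling benchmark in which the learner observes independent trajectories from $P^\star$. They proved a regret lower bound $\Omega(\frac{dH}{1+\log d}\log(1+K/d))$ and proposed representation dimension as the statistical scale of GFlowNet learning. Their upper bounds concern a different protocol, in which rewards are observed, and depend on value ranges, parameter norms and a Bellman closure condition. They left matching bounds in a common model open. This leads to our question: *is dimension alone enough to learn a GFlowNet from its trajectories?*

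A log-linear target belongs to an exponential family, so the question is also one of classical statistics. Likelihood theory gives the rate $d/K$ under moment, boundedness or curvature conditions (Portnoy, 1988; Barron & Sheu, 1991; Kakade et al., 2010; Spokoiny, 2012). Without such conditions, minimum-distance estimators achieve total variation $O(\sqrt{d/K})$ (Devroye & Lugosi, 2001). The best general bound we know in squared Hellinger distance is $O(\frac dK\log\frac{eK}{d})$, achieved by $\rho$-estimators (Baraud et al., 2017; Baraud & Birgé, 2018). Neither guarantee bounds the reverse KL divergence. We know of no earlier bound on that divergence in terms of $d$ and $K$ alone.

We show that every $d$-dimensional exponential family admits an estimator with

$$\mathbb E\,D_{\mathrm{KL}}(\widehat P\|P^\star)\le \frac{Cd}{K}\qquad\text{whenever }K\ge Cd .$$

Both the rate and the sample-size condition are optimal up to constants. For GFlowNets with binary actions and $d\le 2^{H/2}$, the worst-case error stays of order $H$ until $K=d/2$ and is of order one by $K=Cd$. Dimension therefore locates a transition from memorization to generalization.

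The proof has two main ideas. First, a space of linear functions, once clipped, has local entropy $O(d)$ at the origin under every distribution. We show this by a coding argument based on noisy least squares. Second, a Hellinger-accurate pilot can be converted into an estimator accurate in reverse KL by one concave maximization on fresh data.

## 2 PRELIMINARIES

We write $Pf=\int f\,dP$, and $P_n$ for the empirical law of a batch of $n$ samples. Lower-case letters denote densities. For finite measures, let

$$D^2_{\mathrm{HL}}(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad D(Q\|P)=\int\Big(q\log\frac qp-q+p\Big).$$

If $P$ is a probability and $Q$ has mass $m>0$, then

$$D(Q\|P)=m\,D_{\mathrm{KL}}(Q/m\,\|\,P)+(m\log m-m+1).\tag{1}$$

The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 GFlowNet DAG, trajectories, and target distribution

Consider a known finite graded DAG with horizon $H$. A forward policy $\pi$ induces a law $P_\pi$ on trajectories $\tau=(s_0\to\dots\to s_H)$. A reward $R>0$ and a backward policy $\overleftarrow\pi$ define the target $P^\star(\tau)\propto R(s_H)\prod_h\overleftarrow\pi(s_h\mid s_{h+1})$.

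**Assumption 2.1 (Log-linear target).** *There are known edge weights $\mu(s,s')>0$ and features $\phi(s,s')\in\mathbb R^d$ such that, for some unknown $\theta\in\mathbb R^d$,*

$$P^\star(\tau)=P_\theta(\tau)\propto\prod_{h=0}^{H-1}\mu(s_h,s_{h+1})\exp\big(\theta^\top\phi(s_h,s_{h+1})\big).$$

The linear Bellman representation of Anonymous (2026, Assumption 4.1) makes $\log R$ linear in the last-stage features. With a given backward policy, it therefore implies Assumption 2.1. If the backward policy is hidden, but the optimal log edge flows and log successor flows are linear in $d$ features per stage, then Assumption 2.1 holds with dimension $dH$.

From $k$ independent target trajectories, a possibly randomized learner produces a policy $\widehat\pi^k$. Its *risk* is $\mathbb E\,D_{\mathrm{KL}}(P_{\widehat\pi^k}\|P_\theta)$, and

$$\mathrm{Reg}(K)=\sum_{k=1}^K D_{\mathrm{KL}}(P_{\widehat\pi^k}\|P_\theta).$$

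We omit the round with no data, whose worst-case risk can be infinite.

The learner may output any trajectory law. Indeed, the Markov policy with the same edge marginals has at least as much entropy and the same expectation of $\log P_\theta$, so its divergence is no larger.

### 2.2 Exponential families

Our upper bounds hold on any $\sigma$-finite measure space $(\Omega,\mu)$. Let $L$ be the span of the constant function and $d\ge1$ measurable real functions, and put $v=d+1$. Define

$$\mathcal P=\Big\{e^f\mu:\ f\in L,\ \int e^fd\mu=1\Big\},$$

which we assume is nonempty. Log-likelihood ratios between members of $\mathcal P$ belong to $L$. Assumption 2.1 is the case where $\Omega$ is the set of trajectories. On infinite spaces, all suprema and near-optimizers below can be taken over fixed countable dense parameter sets, which ensures measurability.

## 3 ORACLE-SAMPLING LOWER BOUNDS

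We first identify what any learner must pay.

**Theorem 3.1 (Memorization and estimation).** *Let $2\le d\le N=2^H$ and $m=\lfloor d/2\rfloor$. Each statement holds for some instance of Assumption 2.1 with horizon $H$ and at most two actions per state.*

*(a) For every $1\le K\le m$, a learner with finite worst-case risk almost surely outputs a law supported on its training trajectories. Its loss at $\theta=0$ is at least $\log(N/K)$.*

*(b) Under one fixed prior on $\theta$, every learner has Bayes risk at least $m/(48\pi^2(K+m))$ for every $K$. This also holds for the loss $D^2_{\mathrm{HL}}$.*

The proof is in Appendix A. Part (b) is the one-block case of the construction of Anonymous (2026). Part (a) uses the neighborliness of the moment curve (Gale, 1963) and rewards of unrestricted dynamic range. It is nearly exact, since the empirical distribution has risk at most $\log(1+(N-1)/K)$ by $D_{\mathrm{KL}}\le\log(1+\chi^2)$ and Jensen's inequality.

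The next result shows that a bound depending only on dimension is sensitive to the estimator, the parameterization and the direction of the divergence.

**Proposition 3.2 (Three obstructions).** *Fix $1\le K\le N$. Each statement holds for some three-parameter family on at most $2N$ trajectories.*

*(a) The family is log-linear and the target is uniform, but every law matching the empirical feature mean has reverse KL error at least $(\log(N/K)-2)/K$. This includes the maximum-likelihood estimator.*

*(b) The forward policy is a linear softmax, and every learner has worst-case risk at least $\log(N/K)$.*

*(c) The family is log-linear, and the minimax risk in forward KL is at least $2^{-K}(\frac12\log N-\log2)$.*

For fixed $K$, all three bounds diverge as the state space grows.

## 4 UPPER BOUND UNDER CONTRASTIVE REFITTING

In Proposition 3.2(a), maximum likelihood fails by placing a spike on one observation. Our estimator caps the gain from each observation relative to an independent pilot. It uses the functions

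$$\psi(u)=4\tanh(u/4),\qquad \varphi(u)=2\log\frac{2}{1+e^{-u}}.$$

The first is odd, bounded and 1-Lipschitz. The second is concave. With $y=e^{u/2}$,

$$\varphi(u)\le4\log\frac{2y}{1+y}\le 4\,\frac{y-1}{y+1}=\psi(u)\le2(y-1)=(e^u-1)-(e^{u/2}-1)^2.\tag{2}$$

The following lemma defines the refitting step even when no maximizer exists. It adapts the generalized maximum-likelihood inequality of Csiszár & Matúš (2008) to a concave data term.

**Lemma 4.1 (Refitting).** *Let $\Phi:L\to\mathbb R$ be concave, let $G(f)=\Phi(f)+1-\int e^fd\mu$, and suppose $V=\sup_LG<\infty$. Along every maximizing sequence, $e^f\mu$ converges in Hellinger distance to the same finite measure $\mathrm{Fit}(\Phi)$. For every $P\in\mathcal P$,*

$$D(\mathrm{Fit}(\Phi)\|P)\le V-\Phi(\log p).\tag{3}$$

*If $\Phi(f+b)=\Phi(f)+b$ for all constants $b$, then $\mathrm{Fit}(\Phi)$ is a probability and $V=\sup_{P\in\mathcal P}\Phi(\log p)$.*

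---

**Algorithm 1** Contrastive refitting

Take three disjoint batches of size $n=8\lfloor K/24\rfloor$. In step $j\le 3$, the points $X_1,\dots,X_n$ and the law $P_n$ refer to batch $j$.

1. **Pilot.** Put $T(P,P')=P_n\psi(\log(p'/p))$. Choose $P_0\in\mathcal P$ that minimizes $\sup_{P'\in\mathcal P}T(P_0,P')$ to within $1/n$.

2. **Refit.** Let $\Phi(f)=P_n\varphi(f-\log p_0)$ and $Q=\mathrm{Fit}(\Phi)$. If $Q(\Omega)\ge1/2$, return $\widehat P=Q/Q(\Omega)$.

3. **Fallback.** Put $k=n/8$. For $I\subseteq\{1,\dots,n\}$, define
$$s(P,I)=\sup_{P'\in\mathcal P}\ \Big(k\text{-th largest value of }\log\tfrac{p'}{p}(X_i),\ i\in I\Big).$$
For each $I$ of size $n/2$, use only $(X_i)_{i\in I}$ to choose $P_I\in\mathcal P$ minimizing $s(\cdot,I)$ to within 1. Set
$$a_i=\max_{I\not\ni i}p_I(X_i),\qquad \Phi'(f)=\min_i\big(f(X_i)-\log a_i\big).$$
Return $\widehat P=Q'=\mathrm{Fit}(\Phi')$.

---

Step 1 is the $\rho$-estimator of Baraud & Birgé (2018). Step 2 borrows its logistic data term from noise-contrastive estimation (Gutmann & Hyvärinen, 2012). Step 3 runs with exponentially small probability. It is needed because the loss is unbounded, so even a rare failure could dominate the expectation.

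### 4.1 Regret Analysis

**Theorem 4.2 (Dimension suffices).** *There is a universal constant $C$ with the following property. For every $d$-dimensional exponential family $\mathcal P$, every $P^\star\in\mathcal P$ and every $K\ge Cd$, Algorithm 1 satisfies*

$$\mathbb E\,D_{\mathrm{KL}}(\widehat P\|P^\star)\le\frac{Cd}{K}.$$

*If $\zeta\in(0,1)$ and $K\ge C(d+\log(1/\zeta))$, then with probability at least $1-\zeta$,*

$$D_{\mathrm{KL}}(\widehat P\|P^\star)\le C\,\frac{d+\log(1/\zeta)}{K}.$$

The proof is in Appendix C.4. The estimator does not depend on $\zeta$. Combining it with Theorem 3.1 settles the oracle benchmark for log-linear targets.

**Theorem 4.3 (Minimax regret).** *Let $2\le d\le2^{H/2}$ and $K\ge1$. Over instances of Assumption 2.1 with horizon $H$ and at most two actions per state,*

$$\sup_{\text{instances}}\ \inf_{\text{learners}}\ \sup_\theta\ \mathbb E[\mathrm{Reg}(K)]=\Theta\Big(H\min\{K,d\}+d\log\Big(1+\frac Kd\Big)\Big).$$

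*If each stage has its own parameter in $\mathbb R^d$ and $dH\le2^{H/4}$, the same formula holds with $dH$ in place of $d$.*

The first term is the price of forced memorization. After that phase, the horizon matters only through the total dimension. With stage-wise parameters, the coefficient of $\log K$ is of order $dH$, without the divisor $\log d$ of the earlier lower bound, and the memorization phase can last for order $dH$ trajectories.

The pilot has a guarantee of its own, which allows misspecification.

**Theorem 4.4 (Hellinger rate without a logarithm).** *Let $P^\star$ be any probability law. For all $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*

$$D^2_{\mathrm{HL}}(P_0,P^\star)\le C\Big(\inf_{P\in\mathcal P}D^2_{\mathrm{HL}}(P,P^\star)+\frac{d+t}{n}\Big).$$

This replaces the term $d\log(en/d)$ in the general $\rho$-estimation bound by $d$. Theorem 3.1(b) shows that the new term is optimal.

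### 4.2 Proof Sketch

#### 4.2.1 Local entropy at the origin

Let $\kappa(s)=s/(1+s)$, with $\kappa(\infty)=1$. For a probability $P$, define

$$B_r=\{g\in L:\ P\kappa(g^2)\le r\}.$$

This set can be unbounded and nonconvex, and its members can be enormous on different sets of small probability. The standard VC bound (Haussler, 1995) gives the clipped class $\psi\circ B_r$ entropy $O(v\log(e/r))$ at scale $\sqrt r$. That is the source of the logarithm in earlier bounds. We use linearity to remove it.

Say that a set $J\subseteq\Omega$ and a function $g_0\in L$ *capture* $g$ if

$$P(J)+P\big[(g-g_0)^2\mathbf 1_{J^c}\big]\le8r.\tag{4}$$

**Lemma 4.5 (Random capture).** *For every probability $P$ and $0<r\le1$, there is a random pair $(J,g_0)$ that captures each fixed $g\in B_r$ with probability at least $e^{-30v}$.*

For functions captured by one pair, a VC bound handles the small set $J$ and a linear bound handles its complement. Neither loses a logarithm. This leads to a single inequality that controls both the pilot and the refit.

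**Proposition 4.6 (Offset inequality).** *Let $P_n$ be the empirical law of $n$ samples from any $P^\star$, and let $t>0$. With probability at least $1-e^{-t}$, for all probabilities $\bar P$ and all $g\in L$ with $\bar Pe^g<\infty$,*

$$P_n\psi(g)\le\bar P(e^g-1)-\tfrac12\bar P(e^{g/2}-1)^2+C\Big(D^2_{\mathrm{HL}}(\bar P,P^\star)+\frac{v+t}{n}\Big).\tag{5}$$

Both statements are proved in Appendix B.

#### 4.2.2 From Hellinger distance to reverse KL

Inequality (3) splits the error of the refit into two terms. The optimal value $V$ is small by (2) and (5) with $\bar P=P_0$. The term $-\Phi(\log p^\star)$ involves a single function, independent of the second batch. Markov's inequality controls it, as in split likelihood-ratio inference (Wasserman et al., 2020). Thus uniform convergence is needed only for bounded functions.

Finally, the fallback needs only a crude guarantee.

**Lemma 4.7 (Fallback).** *If $P^\star\in\mathcal P$ and $n\ge Cv$, then $Q'$ is almost surely well defined and $\mathbb E\,D_{\mathrm{KL}}(Q'\|P^\star)\le13n$.*

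## 5 CONCLUSION

Dimension alone guarantees that a log-linear GFlowNet can be learned from target trajectories. The worst case permits only memorization up to $d/2$ samples, and has risk $\Theta(d/K)$ beyond $Cd$ samples. The upper bound applies to every exponential family.

These results are statistical and concern the oracle-sampling protocol. The refit is a concave program, but we give no efficient implementation of the pilot or the fallback. Finding a polynomial-time estimator with the same guarantee, given access to partition functions, remains open. So does the exact location of the transition between $d/2$ and $Cd$.

## A LOWER BOUNDS

Our DAGs are trees with $\mu=1$, so trajectories can be identified with leaves. In the log-linear examples, features sit on the last edge.

**Lemma A.1 (Forced support).** *On a finite space, let $P_\infty$ be a limit of members $P_\lambda$ of a family. Let $S$ be a data sequence of positive $P_\infty$-probability. On input $S$, a learner of finite worst-case risk almost surely outputs a law supported on $A=\operatorname{supp}P_\infty$.*

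*Proof.* Assume $A^c$ is nonempty. Data processing gives

$$D_{\mathrm{KL}}(\widehat P\|P_\lambda)\ge\widehat P(A^c)\log\frac1{P_\lambda(A^c)}-\log2 .$$

The probability of $S$ has a positive limit, while $P_\lambda(A^c)\to0$. If $\mathbb E[\widehat P(A^c)\mid S]>0$, the risk therefore diverges. □

### A.1 Proof of Theorem 3.1

(a) Label the leaves of the complete binary tree by $j=1,\dots,N$ and use the features $(j,j^2,\dots,j^d)$. Let $A$ be the set of observed leaves. Since $2|A|\le d$, the family contains

$$P_\lambda(j)\propto\exp\Big(-\lambda\prod_{a\in A}(j-a)^2\Big).$$

As $\lambda\to\infty$, this tends to the uniform law on $A$. By Lemma A.1 the output is supported on $A$. Any such law has divergence at least $\log(N/K)$ from the uniform target.

(b) Take a tree of depth $H$ with $2m$ leaves $(j,y)\in\{1,\dots,m\}\times\{\pm1\}$ and indicator features. The family contains $P_b(j,y)=(1+yb_j)/(2m)$ for $b\in[-\frac12,\frac12]^m$. Let $\hat b_j$ be $2m\widehat P(j,+1)-1$ clipped to $[-\frac12,\frac12]$. Then

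$$D_{\mathrm{KL}}(\widehat P\|P_b)\ge D^2_{\mathrm{HL}}(\widehat P,P_b)\ge\frac1{2m}\sum_j\Big(\sqrt{1+\hat b_j}-\sqrt{1+b_j}\Big)^2\ge\frac1{12m}\sum_j(\hat b_j-b_j)^2 .$$

Give the $b_j$ independent priors with density $2\cos^2(\pi b)$, whose Fisher information is $4\pi^2$. One sample has Fisher information $1/(m(1-b_j^2))\le4/(3m)$ about $b_j$. The van Trees inequality (Gill & Levit, 1995) gives

$$\mathbb E(\hat b_j-b_j)^2\ge\frac1{4K/(3m)+4\pi^2}\ge\frac{m}{4\pi^2(K+m)}.$$

Summing over $j$ proves the claim. □

### A.2 Proof of Proposition 3.2

(a) On $j=1,\dots,N$, use the features $M^j(1,j,j^2)$ with $M=2KN^3$. Let $j^*$ be the largest observation and $b=\log(N/K)$. The function

$$g(j)=b\,M^{j-j^*}\big(1-2(j-j^*)^2\big)$$

is linear in the features. It equals $b$ at $j^*$, is nonpositive elsewhere, and is at least $-1/K$ for $j<j^*$. Thus any moment-matching $Q$ has $Qg\ge(b-1)/K$, while $P^\star e^g\le1+1/K$. Apply $D_{\mathrm{KL}}(Q\|P^\star)\ge Qg-\log P^\star e^g$.

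(b) Draw $j$ uniformly from $\{1,\dots,N\}$, then draw $y\in\{0,1\}$ with log-odds $\theta^\top(1,j,j^2)$. The limits of this family include the law with $y\equiv0$ and, for each $j^*$, the law with $y=\mathbf 1\{j=j^*\}$. On data with all $y=0$, Lemma A.1 therefore excludes every unobserved trajectory. Each observed trajectory has probability at most $1/N$, so the loss is at least $\log(N/K)$. Such data have probability tending to one along the first limit.

(c) Use the feature vector $0$ at outcome $0$ and $(1,j,j^2)$ at $j=1,\dots,N$. For each $j$, the uniform law on $\{0,j\}$ is a limit of the family. Under it, all observations equal $0$ with probability $2^{-K}$. On that input, some $j\ge1$ has $\mathbb E\widehat P(j)\le1/N$. By Jensen's inequality, the conditional expected forward KL for that limit is at least $\frac12\log N-\log2$. Lower semicontinuity transfers the bound to the family. □

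## B LOCAL ENTROPY ANALYSIS

### B.1 Proof of Lemma 4.5

We associate with each $g\in B_r$ a random transcript that determines a pair $(J,g_0)$. This pair captures $g$ with probability at least $1/2$. We then show that all the transcript laws are within KL divergence $14v$ of one reference law.

**The transcript.** Put $m=\lceil v/r\rceil$, so that $rm\le2v$, and put $q(x)=\kappa(g(x)^2)$. Under $\mathbb P_g$, perform the following independently for $i=1,\dots,m$:

- Draw $X_i\sim P$ and a flag $Y_i\sim\mathrm{Bernoulli}(q(X_i))$.
- If $Y_i=0$, also record $Z_i=g(X_i)+\xi_i$, with independent noise $\xi_i\sim N(0,1)$.

Let $A_t=\{i\le t:Y_i=0\}$. Let $\hat g_t\in L$ be the least-squares fit to $(X_i,Z_i)_{i\in A_t}$ of minimum norm in a fixed basis. Define

$$\ell_t(x)=\sup\Big\{f(x)^2:\ f\in L,\ \sum_{i\in A_t}f(X_i)^2\le1\Big\}\in(0,\infty].$$

Both $\hat g_t$ and $\ell_t$ are functions of the transcript alone. When $\ell_t(x)<\infty$, evaluation at $x$ is a linear functional of $(f(X_i))_{i\in A_t}$ with norm $\sqrt{\ell_t(x)}$. Hence, conditionally on the points and flags,

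$$\hat g_t(x)-g(x)\sim N(0,\ell_t(x)).\tag{6}$$

**Leave-one-out bound.** We use the leverage argument familiar from Forster & Warmuth (2002) and Cohen et al. (2015). If $Y_{t+1}=0$, then

$$\kappa(\ell_t(X_{t+1}))=\sup_{f\in L}\frac{f(X_{t+1})^2}{\sum_{i\in A_{t+1}}f(X_i)^2},$$

with $0/0=0$. This is a diagonal entry of the orthogonal projection onto $\{(f(X_i))_{i\in A_{t+1}}:f\in L\}$. The diagonal entries sum to at most $v$. The pairs $(X_i,Y_i)$ are exchangeable and $\mathbb P_g(Y_{t+1}=1)=Pq\le r$. Therefore

$$\mathbb E_g\,P\kappa(\ell_t)\le r+\frac v{t+1}\qquad(0\le t\le m),\tag{7}$$

where for $t=m$ we use one auxiliary draw.

Set $J=\{\ell_m>1\}$ and $g_0=\hat g_m$. By (6) and (7), the left side of (4) has expectation

$$\mathbb E_g\,P\min(\ell_m,1)\le2\,\mathbb E_g\,P\kappa(\ell_m)\le4r.$$

By Markov's inequality, $(J,g_0)$ captures $g$ with $\mathbb P_g$-probability at least $1/2$.

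**The reference law.** For $0\le t<m$, define

$$b_t(x)=\kappa\big(\hat g_t(x)^2+\ell_t(x)\big),\qquad\alpha_t=\frac{t+1}{2m}\le\frac12.$$

Under $\mathbb Q$, draw $X_{t+1}\sim P$ and $Y_{t+1}\sim\mathrm{Bernoulli}(\alpha_tb_t(X_{t+1}))$. If $Y_{t+1}=0$, draw $Z_{t+1}\sim N(0,1)$. This law does not depend on $g$.

Condition on the past and on $X_{t+1}=x$, and suppress $x$. Since $(1-q)g^2=q$, the divergence between the two laws of this step is at most

$$q\log\frac q{\alpha_tb_t}-\log(1-\alpha_tb_t)+\frac{(1-q)g^2}2\le q\log\frac q{\alpha_tb_t}+2\alpha_tb_t+\frac q2.\tag{8}$$

We first average over the earlier Gaussian noises. Suppose $\ell_t<\infty$, and write $\hat g_t=g+\sqrt{\ell_t}\,\xi$ with $\xi$ standard normal, using (6). Cauchy–Schwarz gives $g^2\le(1+\xi^2)(\hat g_t^2+\ell_t)$. As $\kappa(as)\le a\kappa(s)$ for $a\ge1$, it follows that $q\le(1+\xi^2)b_t$. Jensen's inequality and subadditivity of $\kappa$ yield

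$$\mathbb E_\xi\,q\log\frac q{b_t}\le q\log2,\qquad \mathbb E_\xi\,b_t\le\kappa(g^2+2\ell_t)\le q+2\kappa(\ell_t).$$

Both bounds also hold when $\ell_t=\infty$, because then $b_t=1$. By (7), the full expectation of (8) is at most

$$r\log\frac{4m}{t+1}+\frac{t+1}m\Big(3r+\frac{2v}{t+1}\Big)+\frac r2 .$$

The chain rule and $\sum_{j=1}^m\log(m/j)\le m$ now give

$$D_{\mathrm{KL}}(\mathbb P_g\|\mathbb Q)\le rm\big(\log4+1+\tfrac72\big)+2v\le14v.$$

Let $E$ be the event that $(J,g_0)$ captures $g$. Data processing gives $14v\ge\frac12\log(1/\mathbb Q(E))-\log2$. Thus $\mathbb Q(E)\ge\frac14e^{-28v}\ge e^{-30v}$. □

### B.2 Proof of Proposition 4.6

Write $P=P^\star$ and $\|\cdot\|_{\mathcal F}=\sup_{f\in\mathcal F}|(P_n-P)f|$. We use three standard results.

- **VC bound.** If the subgraphs of $\mathcal F$ have VC dimension $O(v)$ and $F$ is an envelope, then $\mathbb E\|\cdot\|_{\mathcal F}\le C\sqrt{v\,PF^2/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).
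- **Contraction.** Applying coordinatewise 1-Lipschitz maps that vanish at zero increases an expected absolute Rademacher supremum by a factor of at most two (Ledoux & Talagrand, 1991, Theorem 4.12).
- **Concentration.** If $|f|\le4$ and $Pf^2\le\sigma^2$ on $\mathcal F$, then $\|\cdot\|_{\mathcal F}\le2\,\mathbb E\|\cdot\|_{\mathcal F}+C(\sigma\sqrt{u/n}+u/n)$ with probability at least $1-e^{-u}$ (Bousquet, 2002).

We also use the elementary inequalities

$$\psi(u)^2\le\min(u^2,16)\le17\kappa(u^2),\qquad\kappa(u^2)\le\min(u^2,1)\le7(e^{u/2}-1)^2.\tag{9}$$

**One pair.** Fix $r\in(0,1]$ and a pair $(J,g_0)$ that captures some member of $B_r$. For the captured $g\in B_r$, decompose

$$\psi(g)=\psi(g)\mathbf 1_J+\big(\psi(g)-\psi(g_0)\big)\mathbf 1_{J^c}+\psi(g_0)\mathbf 1_{J^c}.$$

Each term has expected supremum at most $C\sqrt{vr/n}$, for the following reasons.

1. Since $\psi$ is increasing and $\dim L\le v$, the first class has subgraph dimension $O(v)$. Its envelope is $4\cdot\mathbf 1_J$, and $P(J)\le8r$.
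2. The functions $(g-g_0)\mathbf 1_{J^c}$ lie in the ball of radius $\sqrt{8r}$ of a subspace of $L_2(P)$ of dimension at most $v$. Expanding in an orthonormal basis bounds their Rademacher average by $\sqrt{8rv/n}$. Symmetrization and contraction then handle the second term.
3. The third term is one fixed function, of $L_2(P)$ norm at most $\sqrt{17r}+\sqrt{8r}$.

By concentration and (9), with probability at least $1-e^{-u}$, every captured $g\in B_r$ satisfies

$$|(P_n-P)\psi(g)|\le C\Big(\sqrt{\frac{r(v+u)}n}+\frac{v+u}n\Big).\tag{10}$$

**All of $B_r$.** Call a pair *bad* if it captures some $g\in B_r$ violating (10). Each fixed pair is bad with probability at most $e^{-u}$. Draw a pair from Lemma 4.5, independently of the sample. If any $g\in B_r$ violates (10), this pair is bad with conditional probability at least $e^{-30v}$. By Fubini's theorem, a violation therefore has probability at most $e^{30v-u}$. After replacing $u$ by $u+30v$ and enlarging $C$, (10) holds on all of $B_r$ with probability at least $1-e^{-u}$.

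**All radii.** Apply this with $r_j=\min(1,2^j/n)$ and $u_j=t+j+1$ for $j\ge0$. The failure probabilities sum to at most $e^{-t}$. Given $g$, take the least $j$ with $g\in B_{r_j}$. Then $2^j/n\le2P\kappa(g^2)+1/n$. Apply the arithmetic–geometric mean inequality in (10), and absorb the term linear in $j$ into a small multiple of $2^j$ plus a constant. For any fixed $\gamma>0$, we obtain

$$|(P_n-P)\psi(g)|\le\gamma\,P\kappa(g^2)+C_\gamma\frac{v+t}n\qquad\text{for all }g\in L.\tag{11}$$

**Change of measure.** Let $\eta=D_{\mathrm{HL}}(\bar P,P)$. Since $p\le2\bar p+2(\sqrt p-\sqrt{\bar p})^2$,

$$P\kappa(g^2)\le2\bar P\kappa(g^2)+2\eta^2.$$

Cauchy–Schwarz and $|\psi|\le4$ give

$$|(P-\bar P)\psi(g)|\le2\eta\sqrt{\bar P\psi(g)^2}+4\eta^2\le\gamma\,\bar P\psi(g)^2+(4+1/\gamma)\eta^2.$$

Combine these bounds with (9) and (11), and take $\gamma=1/266$. This gives

$$P_n\psi(g)\le\bar P\psi(g)+\tfrac12\bar P(e^{g/2}-1)^2+C\Big(\eta^2+\frac{v+t}n\Big).$$

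The last inequality in (2) now yields (5). □

## C RISK AND REGRET PROOFS

### C.1 Proof of Lemma 4.1

Let $f,f'\in L$ have integrable exponentials, and let $0<a<1$. Concavity of $\Phi$ and $G((1-a)f'+af)\le V$ imply

$$\int\Big[(1-a)e^{f'}+ae^f-e^{(1-a)f'+af}\Big]d\mu\le V-(1-a)G(f')-aG(f).\tag{12}$$

The integrand is nonnegative. At $a=1/2$ it equals $\frac12(e^{f'/2}-e^{f/2})^2$. Hence $e^{f_j/2}$ is Cauchy in $L_2(\mu)$ along any maximizing sequence $(f_j)$. Call its limit $\sqrt q$. Interleaving two maximizing sequences shows that the limit is unique.

Take $f=\log p$ and $f'=f_j$ in (12). Fatou's lemma along an almost everywhere convergent subsequence gives

$$\int\frac{(1-a)q+ap-q^{1-a}p^a}{a}\,d\mu\le V-G(\log p)=V-\Phi(\log p).$$

As $a\downarrow0$, the integrand tends to $q\log(q/p)-q+p$. A second application of Fatou's lemma proves (3).

If $\Phi$ commutes with adding constants, then $G(\log p+b)=\Phi(\log p)+b+1-e^b$ is maximal at $b=0$. A maximizing sequence can therefore be chosen in $\mathcal P$, and its limit has mass one. □

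### C.2 Proof of Theorem 4.4

Work on the event of Proposition 4.6. Fix $\bar P\in\mathcal P$ and let $\varepsilon$ be the last term of (5). Taking $g=\log(p'/\bar p)$ gives

$$T(\bar P,P')\le-\tfrac12D^2_{\mathrm{HL}}(\bar P,P')+\varepsilon\qquad\text{for all }P'\in\mathcal P.$$

Because $\psi$ is odd, $T$ is antisymmetric. The choice of $P_0$ then implies

$$\tfrac12D^2_{\mathrm{HL}}(\bar P,P_0)-\varepsilon\le T(P_0,\bar P)\le\sup_{P'}T(\bar P,P')+\frac1n\le\varepsilon+\frac1n.$$

Apply the triangle inequality and take the infimum over $\bar P$. □

### C.3 Proof of Lemma 4.7

Let $s^\star=s(P^\star,\{1,\dots,n\})\ge0$. The class $\mathcal H=\{\{g>0\}:g\in L\}$ has VC dimension at most $v$. By Sauer's lemma, it has at most $(eM/v)^v$ traces on $M\ge v$ points.

**Tail of $s^\star$.** Let $t\ge0$. If $s^\star>t$, some set $A=\{\log(p'/p^\star)>t\}\in\mathcal H$ contains at least $k$ sample points. Markov's inequality gives $P^\star(A)\le e^{-t}$.

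Draw $\lceil ne^t\rceil$ additional independent points. With conditional probability at least $1/2$, at most $4n$ of them lie in $A$. In that case, the trace of $A$ on the pooled sample has at most $5n$ points, of which at least $k$ are among the first $n$.

Under a random permutation of the pool, a fixed trace has this property with probability at most $\binom nk(5e^{-t})^k$. There are at most $(3ene^t/v)^v\le e^{3n+vt}$ traces. Since $k\ge v+1$ when $n\ge Cv$,

$$\Pr(s^\star>t)\le2\cdot2^n5^ke^{3n}e^{-(k-v)t}\le e^{5n-t}.$$

Thus $\mathbb Es^\star\le5n+1$.

**A balanced half.** Pair the indices and form $I$ by choosing one index from each pair at random. For a fixed $A$, Hoeffding's inequality shows that its count in $I^c$ exceeds its count in $I$ by more than $k$ with probability at most $e^{-n/64}$. For $n\ge Cv$ we have $(en/v)^ve^{-n/64}<1$. So for every sample there is a half $I$ for which this excess is at most $k$ for all $A\in\mathcal H$.

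**The optimal value.** For that half, $s(P_I,I)\le s(P^\star,I)+1\le s^\star+1$. The set $\{\log(p^\star/p_I)>s^\star+1\}\in\mathcal H$ therefore contains fewer than $k$ points indexed by $I$. It then contains fewer than $2k$ of the $4k$ points indexed by $I^c$. Consequently, at least $2k$ indices satisfy

$$\log a_i\ge\log p^\star(X_i)-s^\star-1.$$

For any $P\in\mathcal P$, the definition of $s^\star$ shows that one of these indices has $\log(p/p^\star)(X_i)\le s^\star$. Hence $\Phi'(\log p)\le2s^\star+1$. The optimal value is finite, and Lemma 4.1 gives

$$D_{\mathrm{KL}}(Q'\|P^\star)\le2s^\star+1+\log\max_i\frac{a_i}{p^\star(X_i)}.$$

For $i\notin I$, independence gives $\mathbb E[p_I(X_i)/p^\star(X_i)]=1$. There are at most $n2^n$ such pairs $(i,I)$. By Jensen's inequality, the last term has expectation at most $\log(n2^n)\le2n$. The total is at most $12n+3\le13n$. □

### C.4 Proof of Theorem 4.2

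Fix $t>0$. By Theorem 4.4, $D^2_{\mathrm{HL}}(P_0,P^\star)\le C(v+t)/n$ with probability at least $1-e^{-t}$.

The optimal value in step 2 is finite because $\varphi\le2\log2$. Writing $f=\log p_0+g$, it equals

$$V=\sup_{g\in L}\big[P_n\varphi(g)-P_0(e^g-1)\big].$$

By (2) and Proposition 4.6 for the second batch, $V\le C(D^2_{\mathrm{HL}}(P_0,P^\star)+(v+t)/n)$ with probability at least $1-e^{-t}$.

Conditionally on the first batch,

$$\mathbb E\exp\Big(-\frac n2\Phi(\log p^\star)\Big)=\Big(\int p^\star\,\frac{1+p_0/p^\star}2\,d\mu\Big)^n=1.$$

Thus $-\Phi(\log p^\star)\le2t/n$ with probability at least $1-e^{-t}$. Substituting these three bounds into (3) gives a universal $C_1$ with

$$\Pr\Big(D(Q\|P^\star)>C_1\frac{v+t}n\Big)\le3e^{-t}\qquad\text{for all }t>0.\tag{13}$$

Identity (1) has two consequences:

- If $Q(\Omega)\ge1/2$, then $D_{\mathrm{KL}}(\widehat P\|P^\star)\le2D(Q\|P^\star)$.
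- If $Q(\Omega)<1/2$, then $D(Q\|P^\star)\ge\frac12(1-\log2)>1/7$.

Take $t=\log(3/\zeta)$. If $K\ge C(d+\log(1/\zeta))$ with $C$ large enough, then $C_1(v+t)/n\le1/7$. Outside the event in (13), the fallback is not used, and the high-probability bound follows.

For $K\ge Cd$, (13) also shows that the fallback is used with probability at most $3e^{-cn}$. This event is independent of the third batch. Integrating (13) and applying Lemma 4.7,

$$\mathbb E\,D_{\mathrm{KL}}(\widehat P\|P^\star)\le2C_1\frac{v+3}n+39\,ne^{-cn}\le\frac{Cd}K.\qquad\square$$

### C.5 Proof of Theorem 4.3

While fewer than $Cd$ trajectories have been observed, output the first one. The risk is the entropy of $P^\star$, which is at most $H\log2$. Afterwards, use Algorithm 1. Summing Theorem 4.2 over the remaining rounds gives the upper bound.

For the lower bound, put $m=\lfloor d/2\rfloor$. A learner with finite worst-case regret has finite worst-case risk in each round. Theorem 3.1(a) and $d\le2^{H/2}$ then give regret at least $\frac12H\log2\cdot\min\{K,m\}$ at $\theta=0$. Summing Theorem 3.1(b) under its fixed prior gives regret at least $cd\log(1+K/d)$. The larger of these two bounds is at least half their sum.

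With stage-wise parameters, the total dimension is $dH$, which gives the upper bound. For the lower bound, use the same constructions with depth $\lceil H/2\rceil$ and dimension $d\lfloor H/2\rfloor$. Append a path of $\lfloor H/2\rfloor$ forced moves to each leaf, and distribute its features along that path, $d$ per edge. □
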